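\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Cx}{\mathsf{C}}
\newcommand{\Nn}{\mathsf{N}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{On the Absence of Spurious Local Minimizers\\ in Quartic Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

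\begin{document}
\maketitle

\begin{abstract}
Non-linear dimension reduction is carried out by local search on a non-convex energy, and it is rarely known how the output compares with the best embedding. Existing landscape theorems for quartic multidimensional scaling (the squared stress, or Gromov--Wasserstein projection) require the data to fit exactly in the embedding space, so that no reduction takes place. In this work we embed data from $\R^d$ into $\R^m$ with $m<d$, and we study embeddings which are stable under perturbations that are small in $L^4$. We obtain the following results: 1) For every data distribution, the necessary condition of Murray and Pickarski is sufficient up to the choice of an $m$-plane in $\R^d$: each local minimizer is the unique solution of a convex problem attached to its plane. 2) The convex problem attached to the principal plane approximates the energy within a factor $2+\sqrt2$, for all data and all dimensions. 3) Every local minimizer is a global minimizer when the data is Gaussian or smooth unimodal elliptical, and also when it is an arbitrary bounded $m$-dimensional signal in Gaussian noise of sufficiently high dimension. In these cases the optimal embedding is unique up to symmetry, although it is non-linear and discontinuous. The convexity behind these results comes from probabilistic embeddings, and the third result is false if only particle-wise perturbations are allowed.
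\end{abstract}

\section{Introduction}

Dimension reduction replaces a distribution of features in $\R^d$ by a distribution in $\R^m$, with $m<d$, while distorting the pairwise geometry as little as possible. The resulting pictures are used to look for clusters and other structure, and they are nearly always produced by local search. Whether a picture reflects the data or the initial guess therefore depends on the local minimizers of the energy.

We study this question for quartic multidimensional scaling (q-MDS). Given a data distribution $\mu$ on $\R^d$, one seeks a map $T:\R^d\to\R^m$ minimizing
\begin{equation}\label{eq:map}
\J(T)=\iint \big(|x-x'|^2-|T(x)-T(x')|^2\big)^2\mu(dx)\mu(dx').
\end{equation}
If squared distances are replaced by inner products one obtains principal component analysis (PCA), whose landscape is as simple as one could hope. Its critical points correspond to sets of principal axes, and only the leading set gives a local minimizer \cite{BH}. The energy \eqref{eq:map} appears to be very different. Its minimizers are non-linear, and gradient descent can be trapped even when an embedding of zero energy exists \cite{Song,CMRB}.

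Murray and Pickarski \cite{MP} analyzed a class of energies containing \eqref{eq:map} by analogy with optimal transportation. They relax the problem to \emph{embedding plans}, which are probability measures $\pi$ on $\R^d\times\R^m$ with first marginal $\mu$, and they introduce the \emph{marginal problem} $J_\pi$:
\begin{equation}\label{eq:plan}
\J(\pi)=\int J_\pi(y|x)\,\pi(dx\,dy),\qquad
J_\pi(y|x)=\int\big(|x-x'|^2-|y-y'|^2\big)^2\pi(dx'dy').
\end{equation}
They prove that an optimal plan sends each $x$ to a global minimizer of $J_\pi(\cdot|x)$, and that it is induced by a map. Their proofs use \emph{needle variations}, which carry a small mass over a long distance. They also observe that particle descent, which cannot make such moves, may stop at embeddings with misleading clusters, and they ask how their necessary conditions could be used to do better.

In optimal transportation the corresponding necessary condition is also sufficient, because the problem is linear. The problem \eqref{eq:plan} is an indefinite quadratic program, and so it is natural to ask how much of the non-convexity survives once needle variations are allowed. A convenient way to allow them is to measure perturbations of $T$ in $L^4(\mu)$, the space on which \eqref{eq:map} is finite. Stability under particle descent corresponds instead to $L^\infty$. Throughout this work \emph{local minimizer} refers to the $L^4$ norm. The next example shows that some non-convexity does survive.

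\begin{exmp}\label{ex:rect}
Let $\mu$ be uniform on the four corners $(\pm\sqrt{\sigma_1},\pm\sqrt{\sigma_2})$ of a rectangle, with $\sigma_1/4<\sigma_2<\sigma_1$, and let $m=1$. A suitable multiple of the long coordinate has energy $6\sigma_2^2$, and a suitable multiple of the short coordinate has the larger energy $6\sigma_1^2$. We check in Example \ref{ex:rect2} that the second embedding is a local minimizer, even if mass may be split. Its only defect is that it views the data from the wrong direction.
\end{exmp}

We show that this is the only defect that a local minimizer can have, and that it does not occur in two standard statistical models. Our contributions are as follows.

\begin{enumerate}
\item (Theorem \ref{thm:converse}) We prove a converse to the marginal minimization theorem of \cite{MP}, for arbitrary data. If each point is sent to the unique minimizer of its marginal problem, as it is at any local minimizer, then the cross-covariance between the embedding and the data has rank $m$, and so it singles out an $m$-plane $U\subset\R^d$. Up to rigid motions, the embedding is the unique global minimizer of an explicit energy $\J_U$, where $\J=\min_U\J_U$.
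\item (Theorem \ref{thm:convex}) We show that minimizing $\J_U$ over plans is a convex problem after a change of variables. For finite data it is a semidefinite program with no rank constraint.
\item (Theorem \ref{thm:approx}) If $U$ is the principal plane then $\J\le\J_U\le(2+\sqrt2)\J$, for all $\mu$, $d$ and $m$. This gives a constant factor approximation algorithm and bounds the depth of every basin. The factor tends to $1$ when there is a large spectral gap or a high-dimensional tail.
\item (Theorem \ref{thm:main}) Our main result is that \emph{every local minimizer is a global minimizer}, and is unique up to symmetry, in two settings. The first is data with a smooth unimodal elliptical density, such as any non-degenerate Gaussian, for all $m<d$. The second is an arbitrary bounded signal of dimension at most $m$ plus isotropic Gaussian noise, when $d$ exceeds a threshold depending on $m$ and on the law of the signal in units of the noise. This includes mixtures of up to $m+1$ Gaussian clusters with a common spherical covariance.
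\item (Corollary \ref{cor:sample} \& Proposition \ref{prop:particle}) We deduce a version of the main result for large samples, and we show that it fails for $L^\infty$ local minimizers, already for Gaussian data.
\end{enumerate}

The paper is organized as follows. Section \ref{sec:related} discusses earlier work. In Section \ref{sec:marginal} we solve the marginal problem for the quartic cost and apply it to local minimizers. Section \ref{sec:convex} contains the results for arbitrary data. In Section \ref{sec:second} we derive a second-order condition on the plane $U$ and use it to prove the main theorem. Section \ref{sec:conclusion} lists limitations and open questions.

\subsection{Related Work}\label{sec:related}

For finite data the energy \eqref{eq:map} is the squared stress of Takane, Young and de Leeuw \cite{TYL}. Its landscape has recently been studied for data lying exactly in $\R^\ell$ with $\ell\le m$. Spurious particle-wise local minimizers exist when $m=\ell$ \cite{Song,CMRB}. Their absence was proved for $m$ large in terms of the number of points in \cite{CMRB}, for $m\ge2(\ell+1)$ by Criscitiello \cite{Cr}, and for $m\ge\ell+1$ by Yan and Zhao \cite{YZ}. In all of these theorems the embedding space is larger than the data and the minimal energy is zero. We treat the opposite regime, under a stronger notion of local minimality. We are not aware of an earlier theorem which excludes spurious local minimizers of \eqref{eq:map} when the dimension is actually reduced. Approximation algorithms for a different MDS objective can be found in \cite{Bakshi}.

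The relaxed problem \eqref{eq:plan} is a projection for the Gromov--Wasserstein distance \cite{Memoli,MP,CNW}. When both marginals are prescribed, the role of the cross-covariance is well known \cite{Vayer,DLV,ZGMS}: fixing it leaves a linear transport problem. Monge maps in that setting are studied in \cite{Vayer,DLV,Ell}, the last with emphasis on elliptical marginals, and Delon, Desolneux and Salmona \cite{DDS} relate the best \emph{Gaussian} coupling of two Gaussians to PCA. Our reduction fixes only the row space of the cross-covariance, and it applies to local minimizers.

Several of our tools are borrowed. Section \ref{sec:marginal} follows \cite{MP}, and the solution of the marginal problem is the classical one for trust region and squared-range localization problems \cite{MS,BSL}. Inequality \eqref{eq:slack} is of a kind used in low-rank matrix recovery \cite{BNS}. The eigenvalue constraints in our convex program are those behind the $k$-support and low-rank inducing norms \cite{AFS,GG}. Identity \eqref{eq:stein} is a variant of Stein's lemma for elliptical laws \cite{LN} in which $|x|$ is held fixed.

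\section{Local Minimizers and the Marginal Problem}\label{sec:marginal}

Throughout, $\mu$ has mean zero and finite fourth moment. Its covariance $\Cx$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, and we put $\sigma_j=0$ for $j>d$. We always assume $\sigma_{m+1}>0$, so that the data does not fit in $\R^m$. A \emph{principal plane} is an $m$-dimensional subspace spanned by eigenvectors for $\sigma_1,\dots,\sigma_m$. We write $P_U$ for the orthogonal projection onto $U$, and $\|\cdot\|$ for the Hilbert--Schmidt norm. In order to treat maps and plans together we use random variables.

\begin{defn}
Let $\Omega$ be an atomless probability space carrying a random vector $X$ with law $\mu$. An \emph{embedding} is an element $Y\in L^4(\Omega;\R^m)$, its plan $\pi$ is the law of $(X,Y)$, and $\J(Y):=\J(\pi)$. We call $Y$ a \emph{local minimizer} if it minimizes $\J$ over some ball around $Y$ in $L^4(\Omega;\R^m)$, and \emph{optimal} if $\pi$ minimizes $\J$ over all plans.
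\end{defn}

For atomless $\mu$ the choice $\Omega=(\R^d,\mu)$ gives problem \eqref{eq:map}, while $\Omega=\R^d\times[0,1]$ gives all plans of finite energy. Our results hold for every choice of $\Omega$. When comparing $Y$ with an arbitrary plan we realize both on a larger space, with the same $X$.

We attach to an embedding the quantities
\[
u=|Y|^2-|X|^2,\qquad \Sigma=\E[YY^T],\qquad \Phi=\E[YX^T],\qquad \beta=\tfrac12\E[uY].
\]
By translation invariance we may take $Y$ to be centered. With $(X',Y')$ an independent copy, the cost equals $(u+u'-2Y\cdot Y'+2X\cdot X')^2$. Expanding the square gives
\begin{align}
\J(Y)&=2\E u^2+2(\E u)^2+4\big(\|\Sigma\|^2-2\|\Phi\|^2+\|\Cx\|^2\big),\label{eq:energy}\\
J_\pi(y|x)&=\big(|y|^2-|x|^2+\E u\big)^2+4y^T\Sigma y-8y\cdot(\Phi x+\beta)+\zeta(x),\label{eq:marg}
\end{align}
where $\zeta$ does not depend on $y$. Let $\tilde Y$ be any other embedding, centered or not, and let $\delta$ denote the change in a quantity from $Y$ to $\tilde Y$. Since $\tilde\pi-\pi$ has zero first marginal, the same expansion gives
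\begin{equation}\label{eq:change}
\delta\J=2\E\big[J_\pi(\tilde Y|X)-J_\pi(Y|X)\big]+2(\delta\E u)^2+4\|\delta\Sigma\|^2-8\|\delta\Phi\|^2-16\,\E\tilde Y\cdot\delta\beta .
\end{equation}

The last bracket in \eqref{eq:energy} equals $\E(Y\cdot Y'-X\cdot X')^2\ge0$. Hence centered plans of bounded energy have bounded fourth moments. Along a weakly convergent subsequence their moments of order at most three converge, and $\E u^2$ is lower semi-continuous. In particular an optimal plan exists, as in \cite[Theorem 2.9]{MP}.

Let $\lambda$ be the smallest eigenvalue of $\Sigma$, and let $P_\lambda$ be the projection onto its eigenspace.

\begin{lemma}\label{lem:marg}
Let $Y$ be centered, let $y$ minimize $J_\pi(\cdot|x)$, and set $\theta=\lambda+\frac12(|y|^2-|x|^2+\E u)$. Then
\begin{equation}\label{eq:crit}
(\theta+\Sigma-\lambda)\,y=\Phi x+\beta
\end{equation}
and $\theta\ge0$. The minimizer is unique unless $\theta=0$ and $P_\lambda y\neq0$, in which case $y-2P_\lambda y$ is another one.
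\end{lemma}

\begin{proof}
Equation \eqref{eq:crit} says that the gradient of \eqref{eq:marg} vanishes. At any solution $y$ of \eqref{eq:crit},
\begin{equation}\label{eq:growth}
J_\pi(z|x)-J_\pi(y|x)=\big(|z|^2-|y|^2\big)^2+4(z-y)^T(\theta+\Sigma-\lambda)(z-y).
\end{equation}
If $P_\lambda y\ne0$, the choice $z=y-2P_\lambda y$ gives $\theta\ge0$, and it gives a second minimizer when $\theta=0$. If $P_\lambda y=0$, we obtain $\theta\ge0$ from $z=y+tb$, with $b$ in the range of $P_\lambda$ and $t\to0$. Finally, a minimizer $z\neq y$ must have $|z|=|y|$ and $(\theta+\Sigma-\lambda)(z-y)=0$. This forces $\theta=0$ and $z-y=P_\lambda(z-y)$, and then $P_\lambda y\ne0$.
\end{proof}

Taking the inner product of \eqref{eq:crit} with $y$ shows that all of its solutions satisfy $|y|\le C(1+|x|)$, where $C$ depends only on bounds for $\E u$, $\Phi$ and $\beta$.

\begin{defn}
A centered embedding is \emph{self-consistent} if, almost surely, $Y$ is the unique minimizer of $J_\pi(\cdot|X)$. In particular $Y$ is then a function of $X$.
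\end{defn}

The arguments of \cite[Theorem 3.2 and Proposition 4.1]{MP} move only a small mass, and so they apply to local minimizers.

\begin{prop}\label{prop:sc}
Every centered local minimizer is self-consistent.
\end{prop}

\begin{proof}
Suppose that $Y$ fails to minimize $J_\pi(\cdot|X)$ with positive probability. Then there are $z\in\mathbb Q^m$, $\eta>0$, and an event of positive probability on which $X,Y$ are bounded and $J_\pi(z|X)\le J_\pi(Y|X)-\eta$. Set $Y$ equal to $z$ on a subevent of probability $\e$. By \eqref{eq:change} the energy changes by at most $-2\eta\e+O(\e^2)$, which is a contradiction.

Suppose next that uniqueness fails on an event $A$ of positive probability. Pick $(x_0,y_0)$ with $P_\lambda y_0\ne0$ in the support of the law of $(X,Y)$ on $A$. Replace $Y$ by $Y-2P_\lambda Y$ on a small subevent $A'\subset A$ on which $(X,Y)$ is close to $(x_0,y_0)$. The part of $\delta\J$ which is linear in $\tilde\pi-\pi$ vanishes by Lemma \ref{lem:marg}. By continuity of the cost, the quadratic part is $\Prob(A')^2\big(-2|2P_\lambda y_0|^4+o(1)\big)<0$.
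\end{proof}

\begin{exmp}\label{ex:rect2}
In Example \ref{ex:rect} let $Y=\sqrt\lambda\,\mathrm{sign}(X_2)$ with $\lambda=\sigma_2+\sigma_1/2$. Then $u=-\sigma_1/2$, $\beta=0$ and $\J(Y)=6\sigma_1^2$, and \eqref{eq:crit} holds with $\theta=\sigma_2$. For a centered perturbation $h$, equations \eqref{eq:change} and \eqref{eq:growth} give
\[
\J(Y+h)-\J(Y)\ge8\,\E\big[\big((Y+h/2)^2+\sigma_2\big)h^2\big]-8\,|\E[hX]|^2 .
\]
Since $\lambda+\sigma_2>\sigma_1$, we can fix a small $\eta>0$ with $(\sqrt\lambda-\eta)^2+\sigma_2>\sigma_1$. Write $h=h_1+h_2$ with $h_1=h\mathbf 1_{|h|\le\eta}$. As $\|h\|_{L^4}\to0$ we have $\Prob(|h|>\eta)\to0$, so that $|\E[hX]|\le\sqrt{\sigma_1}\|h_1\|_{L^2}+o(1)\|h_2\|_{L^2}$. The right side above is therefore non-negative for small $h$.
\end{exmp}

\section{Hidden Convexity}\label{sec:convex}

On centered plans, the only term of \eqref{eq:energy} which is not convex in $\pi$ is $-8\|\Phi\|^2$. It rewards correlation between the embedding and the data. For a subspace $U\subset\R^d$ we define
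\begin{equation}\label{eq:JU}
\J_U(\pi):=\J(\pi)+8\|\Phi P_{U^\perp}\|^2,
\end{equation}
which rewards only the correlation with $X_U:=P_UX$. Since $\Phi$ has rank at most $m$, we have $\J=\min_U\J_U$, where the minimum runs over $m$-planes. In this section we show that all of the non-convexity of the problem lies in this last minimization.

For a centered random vector $V$, we let $G_Vf=V\cdot\E[Vf]$ be its Gram operator on the centered functions in $L^2(\Omega)$. Its non-zero eigenvalues are those of $\E[VV^T]$, and $\langle G_V,G_{V'}\rangle=\|\E[VV'^T]\|^2$. Two $\R^m$-valued vectors have the same Gram operator exactly when they differ by an orthogonal matrix.

\subsection{A converse to marginal minimization}

The condition $\theta\ge0$ separates the global minimizers of the marginal problem from its other critical points. It will make a certain quadratic form non-negative up to a correction of rank $m$. The critical point equation supplies $m$ null vectors of the same form, and these are exactly enough to absorb the correction.

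\begin{theorem}[Sufficiency up to a plane]\label{thm:converse}
Let $Y$ be self-consistent. Then $\Phi$ has rank $m$. If $U$ denotes its row space, then $\J(Y)=\J_U(Y)$, and $Y$ is the unique minimizer of $\J_U$ over all plans, up to rigid motions of $\R^m$. Moreover, with $\theta$ evaluated at $(X,Y)$,
\begin{equation}\label{eq:apriori}
(m+1)\lambda\ge\sum_{j>m}\sigma_j,\qquad |\Phi^Tb|^2\ge\E\big[\theta\,(b\cdot Y)^2\big]\quad\text{for all }b\in\R^m .
\end{equation}
\end{theorem}

\begin{proof}
Let $U$ be the row space of $\Phi$, whatever its dimension. Let $\mathcal Y$ be the span of the components of $Y$ in $L^2(\Omega)$, and let $P$ be the projection onto $\mathcal Y$. Put $G=G_Y$, $H=G-\lambda P\succeq0$ and $B=G_{X_U}$. On centered functions in $L^4$ define the forms
\[
\A(f,g)=\E[\theta fg]+\langle f,Hg\rangle,\qquad \K(f,g)=\A(f,g)-\langle f,Bg\rangle .
\]
The form $\A$ is non-negative because $\theta\ge0$. Multiplying \eqref{eq:crit} by a centered $g$, taking expectations, and using $\Phi X=\Phi X_U$, we find that
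\begin{equation}\label{eq:kernel}
\K(f,g)=0\qquad\text{for all }f\in\mathcal Y\text{ and all }g.
\end{equation}

\emph{Step 1: the bounds and the rank.} Taking $f=g=b\cdot Y$ gives $|\Phi^Tb|^2=\A(f,f)$, and hence the second bound in \eqref{eq:apriori}. It also gives $\langle f,Hf\rangle\le\langle f,G_Xf\rangle$ on $\mathcal Y$. Summing over an orthonormal basis of $\mathcal Y$ yields $\E|Y|^2-m\lambda\le\sigma_1+\dots+\sigma_m$. On the other hand $0\le\E\theta=\lambda+\E|Y|^2-\tr\Cx$. These two inequalities prove the first bound, and in particular $\lambda>0$.

If $\Phi^Tb=0$ then $\A(f,f)=0$. Thus $Hf=0$, which means that $b=P_\lambda b$, and also $\theta f=0$. By self-consistency and Lemma \ref{lem:marg},
\begin{equation}\label{eq:noties}
P_\lambda Y=0\quad\text{almost surely on }\{\theta=0\}.
\end{equation}
Hence $f=0$, and so $b=0$. This shows that $\Phi$ has rank $m$.

\emph{Step 2: $\K$ is non-negative.} Given $f$, the vector $\E[fX_U]$ lies in the row space of $\Phi$. We can therefore write $f=b\cdot Y+g$ with $\E[gX_U]=0$. By \eqref{eq:kernel},
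\begin{equation}\label{eq:Kpos}
\K(f,f)=\K(g,g)=\A(g,g)\ge0 .
\end{equation}

\emph{Step 3: comparison.} Let $\tilde Y$ be centered, with Gram operator $\tilde G$. From \eqref{eq:energy} and \eqref{eq:JU},
\begin{align*}
\J_U(\tilde Y)-\J_U(Y)={}&2\E(\tilde u-u)^2+2(\E\tilde u-\E u)^2+4\|\tilde G-G\|^2\\
&+8\,\E\big[(\theta-\lambda)(|\tilde Y|^2-|Y|^2)\big]+8\langle G-B,\tilde G-G\rangle .
\end{align*}
By \eqref{eq:kernel} the second line equals $8\sum_k\K(\tilde Y_k,\tilde Y_k)-8\lambda\tr\big((I-P)\tilde G\big)$. Let $\tilde P$ be a projection of rank $m$ whose range contains that of $\tilde G$, and put $\tilde H=\tilde G-\lambda\tilde P$. Expanding both sides shows that
\begin{equation}\label{eq:slack}
\|\tilde G-G\|^2-2\lambda\tr\big((I-P)\tilde G\big)=\|\tilde H-H\|^2+2\lambda\tr\big((I-\tilde P)H\big)\ge\|\tilde H-H\|^2 .
\end{equation}
This is the only place where we use that $\tilde Y$ takes values in $\R^m$. We conclude that
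\[
\J_U(\tilde Y)-\J_U(Y)\ge2\E(\tilde u-u)^2+4\|\tilde H-H\|^2+8\sum_k\K(\tilde Y_k,\tilde Y_k)\ge0 .
\]

\emph{Step 4: equality.} Suppose that all three terms vanish. Split $Y=(Y^+,Y^0)$ along the kernel and the range of $P_\lambda$. The components of $Y^+$ span the range of $H$. Since $\tilde G=H+\lambda\tilde P$, after an orthogonal transformation we have $\tilde Y=(Y^+,\tilde Y^0)$, where $\tilde Y^0$ has covariance $\lambda I$ and is uncorrelated with $Y^+$. From $\tilde u=u$ we get $|\tilde Y^0|=|Y^0|$.

By \eqref{eq:Kpos}, each component of $\tilde Y^0$ has the form $b\cdot Y+g$ with $\theta g=0$ and $Hg=0$. As $\tilde Y^0$, $Y^0$ and $g$ are all uncorrelated with $Y^+$, it follows that $\tilde Y^0=RY^0$ on $\{\theta>0\}$ for some matrix $R$. On $\{\theta=0\}$ both sides vanish, by \eqref{eq:noties}. Comparing covariances shows that $R$ is orthogonal.
\end{proof}

We call $U$ \emph{the plane of} $Y$. Each plane carries at most one self-consistent embedding, up to rigid motions. The rank statement also removes the obstacle met after Example 3.7 of \cite{MP}, and it confirms the picture of discontinuities proposed there.

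\begin{corollary}\label{cor:cut}
A self-consistent embedding is given by a map which is real analytic outside a single hyperplane. If $\mu$ has full support, then this map has no continuous representative.
\end{corollary}

\begin{proof}
Let $b$ be a unit vector with $\Sigma b=\lambda b$. Since $\Phi^Tb\neq0$, the set $\{b\cdot(\Phi x+\beta)=0\}$ is a hyperplane. Outside it \eqref{eq:crit} gives $\theta>0$, so the minimizer is unique and non-degenerate, and the implicit function theorem applies. Next take $x=p+q$, where $p\in U$ solves $\Phi p+\beta=\e b$ with $\e\ne0$, and $q\perp U$ is fixed and large. The minimizer is $y=\e b/\theta$, and $|y|^2\ge|q|^2-\E u-2\lambda\ge1$. Hence it jumps as $\e$ changes sign.
\end{proof}

\subsection{A convex program}

The usual way to interpolate between two embeddings is $(\sqrt{1-t}\,Y_0,\sqrt t\,Y_1)$, which needs $2m$ dimensions. Only $m$ of these can be correlated with $X_U$. The others affect $\J_U$ only through lengths and covariances, and we can imitate them inside $\R^m$ by tossing a coin. For a centered vector $V$ of any dimension write $M_U(V)=\E[X_UV^T]\,\E[VX_U^T]$, and let $\lambda_k(\cdot)$ denote the $k$th largest eigenvalue.

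\begin{lemma}[Folding]\label{lem:fold}
Let $\dim U=m$, let $V$ be a centered random vector of any dimension, and let $s\in L^2$ satisfy $s\ge|V|^2$. Suppose that $\ell_1\ge\dots\ge\ell_m$ satisfy
\begin{equation}\label{eq:kyfan}
\sum_{k\le m}\ell_k=\E s,\qquad\sum_{k\le j}\lambda_k(G_V)\le\sum_{k\le j}\ell_k\quad(1\le j\le m).
\end{equation}
Then on a larger probability space there is a centered $Y\in\R^m$ with $|Y|^2=s$, $\|\Sigma\|\le|\ell|$ and $M_U(Y)=M_U(V)$.
\end{lemma}

\begin{proof}
After padding $V$ with zeros if necessary, choose an $m$-dimensional subspace which contains the range of $\E[VX_U^T]$. Let $V'\in\R^m$ be the projection of $V$ onto it, written in an orthonormal basis in which its covariance is diagonal, with entries $v_1\ge\dots\ge v_m$. Then $M_U(V')=M_U(V)$, $|V'|^2\le s$ and $v_k\le\lambda_k(G_V)$.

Choose $h$ so that the numbers $\ell_k'=\max(v_k,h)$ sum to $\E s$. Their partial sums are at most those of $\ell$. Indeed, this follows from \eqref{eq:kyfan} as long as $v_k>h$. From there on the partial sums of $\ell'$ are affine in $j$, those of $\ell$ are concave, and the two agree at $j=m$. Thus $\ell$ majorizes $\ell'$, and $|\ell'|\le|\ell|$.

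If $\ell'=v$ take $Y=V'$. Otherwise pick an index $k$ independently, with probability proportional to $\ell'_k-v_k$. The line through $V'$ in the $k$th coordinate direction meets the sphere of radius $\sqrt s$ at displacements $t_-\le0\le t_+$, with $-t_-t_+=s-|V'|^2$. Move to one of these two points at random so that the displacement has mean zero. Its conditional variance is then $s-|V'|^2$. The resulting $Y$ has conditional mean $V'$ and covariance $\mathrm{diag}(\ell')$.
\end{proof}

\begin{theorem}[Hidden convexity]\label{thm:convex}
Let $\dim U=m$.
\begin{enumerate}
\item[(i)] For centered $Y_0,Y_1$ and $t\in[0,1]$ there is a centered, possibly probabilistic, embedding $Y_t$ in $\R^m$ with
\[
M_U(Y_t)=(1-t)M_U(Y_0)+tM_U(Y_1),\qquad \J_U(Y_t)\le(1-t)\J_U(Y_0)+t\J_U(Y_1).
\]
In particular $M\mapsto\inf\{\J_U(Y):M_U(Y)=M\}$, with the infimum over all plans, is convex.
\item[(ii)] If $\mu=\frac1N\sum_i\delta_{x_i}$, then the minimum of $\J_U$ over plans equals the minimum of
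\[
\frac2N\sum_i(s_i-|x_i|^2)^2+2\Big(\frac1N\sum_i(s_i-|x_i|^2)\Big)^2+4|\ell|^2-\frac8{N^2}\sum_{i,j}G_{ij}\,x_i^TP_Ux_j+4\|\Cx\|^2
\]
over $N\times N$ matrices $G\succeq0$ with $G\mathbf 1=0$, numbers $s_i\ge G_{ii}$, and $\ell_1\ge\dots\ge\ell_m$ satisfying \eqref{eq:kyfan} with $G/N$ in place of $G_V$. From any feasible point one can draw a map whose expected energy $\J$ is at most the objective value.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), apply Lemma \ref{lem:fold} with $V=(\sqrt{1-t}\,Y_0,\sqrt t\,Y_1)$, $s=|V|^2$ and $\ell_k=(1-t)\lambda_k(\Sigma_0)+t\lambda_k(\Sigma_1)$. Since $G_V=(1-t)G_{Y_0}+tG_{Y_1}$, condition \eqref{eq:kyfan} follows from Ky Fan's inequality. The claim then follows from \eqref{eq:energy}, the identity $\|\Phi P_U\|^2=\tr M_U(Y)$, and convexity of the square.

For (ii), a centered plan gives a feasible point: take $G$ to be the Gram matrix of the conditional means of $Y$, $s_i$ the conditional mean of $|Y|^2$, and $\ell$ the spectrum of $\Sigma$. By Jensen's inequality its value is at most $\J_U$. Conversely, factoring $G$ and applying Lemma \ref{lem:fold} turns a feasible point into a plan $\pi$ for which $\J_U(\pi)$ is at most its value. Finally, draw $y_1,\dots,y_N$ independently from the conditional laws of $\pi$. The terms of the energy with $i\ne j$ keep their expectation, and those with $i=j$ become zero. The expected energy is therefore at most $\J(\pi)\le\J_U(\pi)$.
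\end{proof}

Sums of largest eigenvalues are semidefinite representable \cite{BTN}, so (ii) is a semidefinite program of size polynomial in $N$ and $m$. It remains to choose the plane, and the obvious choice is never far off. Put
\[
\Gamma=\frac{\sigma_m^2}{\sigma_{m+1}^2}+\frac{\sum_{j>m}\sigma_j^2}{\sum_{m<j\le2m}\sigma_j^2}\ \ge2,\qquad
\Lambda=\frac{\sqrt\Gamma}{\sqrt\Gamma-1}\ \le2+\sqrt2 .
\]

\begin{theorem}[Arbitrary data]\label{thm:approx}
If $U$ is a principal plane, then $\J\le\J_U\le\Lambda\J$ on all plans. Consequently a minimizer of $\J_U$ has energy at most $\Lambda\min\J$. Furthermore, for every $\eta>0$, each centered plan $\pi_0$ is joined to an optimal plan by a polygonal path of plans along which $\J\le\Lambda\J(\pi_0)+\eta$.
\end{theorem}

\begin{proof}
Let $G=G_Y$, $B'=G_{X-X_U}$ and $\tau=\sqrt\Gamma-1$. The operator $G_X+\tau B'$ has eigenvalues $\sigma_1,\dots,\sigma_m$ and $\sqrt\Gamma\sigma_k$ for $k>m$. Suppose that $j$ of its $m$ largest eigenvalues come from the second group. As $G$ has rank at most $m$, the Eckart--Young theorem gives
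\begin{align*}
\|G-G_X\|^2-2\tau\langle G,B'\rangle&=\|G-G_X-\tau B'\|^2+\|G_X\|^2-\|G_X+\tau B'\|^2\\
&\ge\sum_{m-j<k\le m}\sigma_k^2+\sum_{k>m}\sigma_k^2-\Gamma\sum_{m<k\le m+j}\sigma_k^2\ \ge0,
\end{align*}
where the last step is the definition of $\Gamma$. Since $\J\ge4\|G-G_X\|^2$ and $\J_U-\J=8\langle G,B'\rangle$, we obtain $\J_U\le(1+1/\tau)\J=\Lambda\J$.

For the path, let $Y_0$ represent $\pi_0$, let $Y_1$ be optimal, and take $Y_t$ from Theorem \ref{thm:convex} for $0<t<1$. Then $\J_U(Y_t)\le\Lambda\J(\pi_0)$. Identify $U$ with $\R^m$ so that $\Phi_0|_U$ is symmetric and non-negative, and apply an orthogonal map to each other $Y_t$ so that $\Phi_t|_U=M_U(Y_t)^{1/2}$. This matrix is uniformly continuous in $t$. On the segment between two centered plans, $\J_U$ exceeds the larger endpoint value by at most $2\|\delta\Phi P_U\|^2$. It therefore suffices to join the plans of the $Y_t$ along a fine partition of $[0,1]$.
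\end{proof}

\section{Noisy data: the plane via second-order conditions}\label{sec:second}

By Theorem \ref{thm:converse}, spurious local minimizers are ruled out as soon as we can identify their plane. In Example \ref{ex:rect} the wrong plane is stable because no data lies near the discontinuity, so that tilting the plane slightly moves no mass across it. For data with a density the discontinuity can move, and we shall see that this destabilizes the wrong planes.

\subsection*{Assumptions}
We consider two types of data.
\begin{itemize}
\item[$(\mathbf E)$] $\mu$ has density $g(Q(x))$, where $Q(x)=x^T\Cx^{-1}x$ and $g:[0,\infty)\to(0,\infty)$ is smooth and strictly decreasing.
\item[$(\mathbf S)$] $X=Z+W$, where $W$ is a standard Gaussian in $\R^d$, and $Z$ is an independent, bounded, centered random vector with non-degenerate covariance in a subspace $S$.
\end{itemize}
Assumption $(\mathbf E)$ covers all non-degenerate Gaussians, and Student distributions with a fourth moment. In $(\mathbf S)$ the noise level is set to one by scaling. We regard the law of $Z$, as a measure on $S\cong\R^k$, as fixed while $d$ grows.

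\subsection{Tilting the plane}

Let $\mu$ have a smooth positive density $\rho$, and let $Y$ be self-consistent with plane $U$. Put $n=d-m$ and $M=\Phi^T\Phi$. The marginal problem sees $x$ only through $p=P_Ux$ and $a=|x|^2$. For $(p,a)\in U\times\R$ we define
\[
\Theta(p,a)=\max_y\Big[y\cdot(\Phi p+\beta)-\tfrac18\big(|y|^2-a+\E u\big)^2-\tfrac12y^T\Sigma y\Big],
\]
and we let $T(p,a)$ be a Borel choice of maximizer. Then $Y=T(X_U,|X|^2)$ and $|T|\le C(1+|p|+|a|^{1/2})$. As in Corollary \ref{cor:cut}, $T$ is continuous outside a hyperplane, and there $\nabla_p\Theta=\Phi^TT$. In particular
\begin{equation}\label{eq:fixed}
\E\big[\nabla_p\Theta(X_U,|X|^2)\,X^T\big]=M .
\end{equation}

The function $\Theta(\cdot,a)$ is convex. It is strictly convex, because by \eqref{eq:crit} a single $y$ cannot be a maximizer for two different values of $p$. Its Hessian is a matrix-valued measure, whose singular part records the jump of the embedding. For a weight $w\ge0$ we write
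\[
\Nn[w]=\int_\R\int_U w(p,a)\,D_p^2\Theta(dp,a)\,da,
\]
which is a non-negative quadratic form on $U$. Let $\Oo=\{a>|p|^2\}$, and let $\varrho$ be the density of $(X_U,|X|^2)$ on $\Oo$. Derivatives in $p$ are always taken at fixed $a$. The first lemma turns \eqref{eq:fixed} into an eigenvector equation.

\begin{lemma}\label{lem:first}
Let $w\ge0$ be continuous and vanish outside $\Oo$, and suppose that $w\le a^{n/2}\gamma(a)$ with $\int_0^\infty a^{(d-1)/2}(1+\sqrt a)\gamma(a)\,da<\infty$. Then $\Nn[w]$ is finite, and it is positive definite unless $w\equiv0$. If $\xi\in\R^d$ satisfies
\begin{equation}\label{eq:ibp}
\E\big[(\xi\cdot X)f(X_U,|X|^2)\big]=\iint w\,\nabla_pf\cdot P_U\xi\,dp\,da\qquad\text{for all }f\in C_c^\infty(U\times\R),
\end{equation}
then $(\Nn[w]-M)P_U\xi=0$.
\end{lemma}

\begin{proof}
By the growth bound on $\nabla_p\Theta$, the measure $\Delta_p\Theta(\cdot,a)$ gives the ball of radius $\sqrt a$ a mass of at most $Ca^{(m-1)/2}(1+\sqrt a)$. This proves finiteness. Definiteness follows from strict convexity. For the last claim, apply \eqref{eq:ibp} to the components of a mollification of $\nabla_p\Theta$, multiplied by a cutoff in $a$. No cutoff in $p$ is needed, since both sides see only $\{|p|^2\le a\}$. Removing the mollification and then the cutoff, and using \eqref{eq:fixed}, gives $M\xi=\Nn[w]P_U\xi$. Finally $M\xi=MP_U\xi$.
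\end{proof}

We now tilt a direction $e\in U$ towards a direction $v\perp U$. A plain tilt would change $\E Y$ and $\Sigma$ at first order, and would pay for this through the corresponding terms of \eqref{eq:change}. We avoid that cost by tilting only with the part of $v\cdot X$ which the embedding cannot see.

\begin{prop}[Second-order condition]\label{prop:second}
Suppose that $Y$ is a local minimizer. For unit vectors $e\in U$ and $v\perp U$, set $\V_v(p,a)=\varrho(p,a)\Var(v\cdot X\,|\,X_U=p,\,|X|^2=a)$ on $\Oo$, and $\V_v=0$ elsewhere. Then
\[
e^T\Nn[\V_v]\,e\le e^TMe .
\]
\end{prop}

\begin{proof}
Use the coordinates $x=p+\sqrt{a-|p|^2}\,\vartheta$, with $(p,a)\in\Oo$ and $\vartheta$ in the unit sphere of $U^\perp$. In these coordinates $\mu$ has a smooth positive density $\hat\rho$. Fix $\chi\in C_c^\infty(\Oo)$ with $0\le\chi\le1$, and set
\[
b(x)=\chi(p,a)\big(v\cdot x-\E[v\cdot X\,|\,p,a]\big),\qquad Y_t=T\big(X_U+t\,b(X)e,|X|^2\big).
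\]
The difference $Y_t-Y$ is bounded and tends to zero almost surely as $t\to0$. Hence $\J(Y_t)\ge\J(Y)$ for small $t$.

For small $t$ the map $(p,a,\vartheta)\mapsto(p+tbe,a,\vartheta)$ is a diffeomorphism which equals the identity outside a compact set. Changing variables shows that, for smooth $h$ and locally bounded Borel $f$,
\begin{equation}\label{eq:push}
\E\big[h(X)\big(f(X_U+tbe,|X|^2)-f(X_U,|X|^2)\big)\big]=-t\iint f\,\partial_e\Big(\int hb\hat\rho\,d\vartheta\Big)dp\,da+O(t^2).
\end{equation}
For $h=1$ the inner integral vanishes. Thus $\E Y_t$, $\delta\E u$, $\delta\Sigma$ and $\delta\beta$ are all $O(t^2)$. Next take $f=\Phi e\cdot T=\partial_e\Theta$, and put $I_j=e^T\Nn[\chi^j\V_v]e$. The choices $h=v\cdot x$ and $h=b$ give
\[
\Phi e\cdot(\delta\Phi)v=tI_1+O(t^2),\qquad \psi(t):=\E\big[b\,\Phi e\cdot(Y_t-Y)\big]=tI_2+O(t^2).
\]
By \eqref{eq:marg} and the definition of $\Theta$,
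\[
J_\pi(Y_t|X)-J_\pi(Y|X)=8\big(tb\,\Phi e\cdot Y_t-\Theta(X_U+tbe,|X|^2)+\Theta(X_U,|X|^2)\big).
\]
The increment of $\Theta$ equals $\int_0^tb\,\Phi e\cdot Y_s\,ds$. The expectation of the last display is therefore $8\big(t\psi(t)-\int_0^t\psi\big)=4I_2t^2+O(t^3)$. Inserting these estimates into \eqref{eq:change}, we obtain
\[
0\le\J(Y_t)-\J(Y)\le8t^2\Big(I_2-\frac{I_1^2}{|\Phi e|^2}\Big)+O(t^3).
\]
Since $0\le I_2\le I_1$, this gives $I_1\le|\Phi e|^2$. Letting $\chi$ increase to $1$ finishes the proof.
\end{proof}

\subsection{Elliptical data}

For elliptical data, the weight in \eqref{eq:ibp} along a principal axis depends only on the variance of that axis, and it increases with the variance. This recovers the structure of PCA.

\begin{prop}\label{prop:ell}
Assume $(\mathbf E)$. The plane of any self-consistent embedding is invariant under $\Cx$, and the plane of any local minimizer is a principal plane. In particular, if the $\sigma_j$ are distinct, there are at most $\binom dm$ self-consistent embeddings up to rigid motions.
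\end{prop}

\begin{proof}
For $0<\sigma\le\sigma_1$ define
\[
w_\sigma(p,a)=\frac12\int_{\{q\in U^\perp:\ |p|^2+|q|^2<a\}}g\Big(Q(p+q)+\frac{a-|p|^2-|q|^2}{\sigma}\Big)\,dq .
\]
This weight is continuous, and on $\Oo$ it is strictly increasing in $\sigma$. It is at most $Ca^{n/2}g(a/\sigma_1)$, so the integrability hypothesis of Lemma \ref{lem:first} holds because $\mu$ has a second moment.

Let $\xi$ be a unit eigenvector of $\Cx$ with eigenvalue $\sigma$. For a test function $f$ put
\[
\Psi(x)=\frac12\int_0^\infty f(P_Ux,|x|^2+t)\,g\big(Q(x)+t/\sigma\big)\,dt .
\]
We have $\partial_\xi|x|^2=2\xi\cdot x$ and $\partial_\xi Q=2\xi\cdot x/\sigma$. The corresponding two terms of $\partial_\xi\Psi$ combine into an exact derivative in $t$, and therefore
\[
\partial_\xi\Psi=\frac12\int_0^\infty\nabla_pf(P_Ux,|x|^2+t)\cdot P_U\xi\;g\big(Q(x)+t/\sigma\big)\,dt-(\xi\cdot x)f(P_Ux,|x|^2)\rho(x).
\]
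The function $\Psi$ has compact support. Integrating over $\R^d$ and substituting $a=|x|^2+t$ gives
\begin{equation}\label{eq:stein}
\E\big[(\xi\cdot X)f(X_U,|X|^2)\big]=\iint w_\sigma\,\nabla_pf\cdot P_U\xi\,dp\,da .
\end{equation}

Let $E_\sigma$ denote the eigenspaces of $\Cx$. By Lemma \ref{lem:first}, $P_UE_\sigma$ lies in the kernel of the symmetric operator $\Nn[w_\sigma]-M$ on $U$. This operator is strictly increasing in $\sigma$, so each of its $m$ ordered eigenvalues vanishes for at most one $\sigma$. Hence
\[
\sum_\sigma\dim P_{E_\sigma}U=\sum_\sigma\dim P_UE_\sigma\le m .
\]
Since $U\subset\bigoplus_\sigma P_{E_\sigma}U$, the two spaces are equal, and $U$ is invariant.

Suppose that $U$ is not principal. Then there are unit eigenvectors $e\in U$ and $v\perp U$ with eigenvalues $\sigma<\sigma'$. By reflection symmetry $v\cdot X$ has conditional mean zero. With $R^2=a-|p|^2$ this gives
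\[
\V_v(p,a)=\frac1{2R}\int_{|q|=R}(v\cdot q)^2g\big(Q(p+q)\big)\,dS(q)=w_{\sigma'}(p,a).
\]
The second equality is the divergence theorem for the field $(v\cdot q)\,g\big(Q(p+q)+(R^2-|q|^2)/\sigma'\big)\,v$, in which the argument of $g$ does not depend on $v\cdot q$. It follows that $e^T\Nn[\V_v]e>e^T\Nn[w_\sigma]e=e^TMe$. By Proposition \ref{prop:second}, $Y$ is not a local minimizer.
\end{proof}

\subsection{Signals in high-dimensional noise}

Under $(\mathbf S)$ the signal has no symmetry, but the noise does. If the plane makes any use of the noise, then tilting it towards a fresh noise direction is exactly neutral in Proposition \ref{prop:second}. A direction which carries some signal has a larger conditional variance, except on a rare event, and so it should be unstable. To control the rare event we need a quantitative form of the rank statement. In this subsection $C,c>0$ depend only on $m$ and on the law of $Z$.

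\begin{lemma}\label{lem:nondeg}
Assume $(\mathbf S)$ and let $Y$ be a centered local minimizer. Then $\|Y\|_{L^4}\le C\sqrt d$, and $|\Phi e|\ge c\sqrt d$ for all unit vectors $e\in U$.
\end{lemma}

\begin{proof}
The function $t\mapsto\J(tY)$ is stationary at $t=1$, which gives $\E|Y-Y'|^4=\E[|X-X'|^2|Y-Y'|^2]$. By the inequalities of Jensen and Cauchy--Schwarz,
\begin{equation}\label{eq:L4}
\|Y\|_{L^4}\le\|Y-Y'\|_{L^4}\le2\|X\|_{L^4},
\end{equation}
and the first bound follows.

Let $\varsigma>0$ be the $m$th singular value of $\Phi$, and let $b_0$ be a unit eigenvector of $\Sigma$ for $\lambda$. By \eqref{eq:crit}, $\theta\,b_0\cdot Y=b_0\cdot(\Phi X+\beta)$. Given $Z$, the right side is Gaussian with standard deviation at least $\varsigma$, so its modulus exceeds $\eta\varsigma$ with probability at least $1-\eta$. Also $|Y|\le\sqrt d/\eta$ with probability at least $1-C\eta^4$. Hence, for $0<\eta<1$, we have $\theta\ge\eta^2\varsigma/\sqrt d$ outside an event $A$ with $\Prob(A)\le C\eta$.

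By \eqref{eq:apriori} we have $\lambda\ge cd$. We can therefore fix $\eta$, independently of $d$, so that for all unit $b$
\[
\E\big[(b\cdot Y)^2\mathbf 1_{A^c}\big]\ge\lambda-\|Y\|_{L^4}^2\Prob(A)^{1/2}\ge\lambda/2 .
\]
The second part of \eqref{eq:apriori} now gives $\varsigma^2\ge\eta^2\varsigma\lambda/(2\sqrt d)$, and so $\varsigma\ge c\sqrt d$.
\end{proof}

\begin{prop}\label{prop:signal}
Assume $(\mathbf S)$. There is a $d_0$, depending only on $m$ and the law of $Z$, such that for $d\ge d_0$ the plane $U$ of any local minimizer satisfies $S\subset U$ or $U\subset S$.
\end{prop}

\begin{proof}
Suppose that neither inclusion holds. Choose unit vectors $v\perp U$ with $P_Sv\ne0$ and $\xi\perp S$ with $P_U\xi\ne0$, and a unit vector $\xi'$ orthogonal to $S$, $U$ and $\xi$. Put $s=P_Sv/|P_Sv|$ and $e=P_U\xi/|P_U\xi|$. Let $r$ be a bound for $|Z|$.

\emph{Step 1: the neutral direction.} The measure $\mu$ is invariant under rotations of the $(\xi,\xi')$ plane. Applying their generator to $(\xi'\cdot x)f(P_Ux,|x|^2)$ and taking expectations gives
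\[
\E[(\xi\cdot X)f]=\E\big[(\xi'\cdot X)^2\,\nabla_pf\cdot P_U\xi\big].
\]
This is \eqref{eq:ibp} with $w=\V_{\xi'}$, since $\xi'\cdot X$ has conditional mean zero. This weight is continuous, and it is bounded by a multiple of $a^{n/2}e^{-(\sqrt a-r)_+^2/2}$. By Lemma \ref{lem:first} and Proposition \ref{prop:second},
\begin{equation}\label{eq:compare}
e^T\Nn[\V_v]e\le e^TMe=e^T\Nn[\V_{\xi'}]e .
\end{equation}

\emph{Step 2: the conditional variances.} Put $\kappa=(a-|p|^2)/n$ and $z_\perp=P_{U^\perp}z$. The average of $\exp(q\cdot z_\perp)$ over the sphere $|q|^2=n\kappa$ in $U^\perp$ is $\phi_n(n\kappa|z_\perp|^2/2)$, where
\[
\phi_n(t)=\sum_{j\ge0}\frac{t^j}{j!\;n(n+2)\cdots(n+2j-2)} .
\]
For $t\ge0$ the series shows that $\phi_n'=\phi_{n+2}/n$ and $1\le\phi_{n+2}(t)\le\phi_n(t)\le\exp(t/n)$. Up to a constant factor,
\begin{equation}\label{eq:density}
\varrho(p,a)\propto\kappa^{n/2-1}\exp(-a/2)\,\E\,\varpi(Z),\qquad \varpi(z)=\exp\big(p\cdot z-|z|^2/2\big)\,\phi_n\big(n\kappa|z_\perp|^2/2\big),
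\end{equation}
and the conditional law of $Z$ given $(p,a)$ has density proportional to $\varpi$ with respect to the law of $Z$.

Differentiating the spherical average in $z_\perp$ shows that, given $(Z,p,a)$, the vector $P_{U^\perp}X$ has mean $\alpha_1Z_\perp$ and second moment $\alpha_1I+\alpha_2Z_\perp Z_\perp^T$. Here
\[
\alpha_1=\kappa\,\frac{\phi_{n+2}}{\phi_n}\le\kappa,\qquad\alpha_2=\kappa^2\,\frac n{n+2}\,\frac{\phi_{n+4}}{\phi_n},
\]
with all functions evaluated at $n\kappa|Z_\perp|^2/2$. Consequently
\[
\V_{\xi'}\le\kappa\varrho,\qquad \V_v-\V_{\xi'}=|P_Sv|^2\varrho\,\Delta,\qquad
\Delta:=\E\big[\alpha_2(s\cdot Z)^2\,\big|\,p,a\big]-\E\big[\alpha_1\,s\cdot Z\,\big|\,p,a\big]^2 .
\]
Let $\mathfrak m$ be the non-negative measure $\varrho\,e^TD_p^2\Theta\,e\,da/|\Phi e|^2$ on $\Oo$. Then \eqref{eq:compare} implies
\begin{equation}\label{eq:two}
\int\kappa\,d\mathfrak m\ge1,\qquad\int\Delta\,d\mathfrak m\le0 .
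\end{equation}

Everywhere we have $\Delta\ge-r^2\kappa^2$. Fix $R>2$ and let $\mathcal G=\{|p|\le R,\ \frac12\le\kappa\le2\}$. On $\mathcal G$ the conditional law of $Z$ dominates $c\exp(-2rR)$ times the law of $Z$, so that $\Var(s\cdot Z|p,a)\ge c\exp(-2rR)$. Moreover $\alpha_1/\kappa\to1$ and $\alpha_2/\kappa^2\to1$ uniformly on $\mathcal G$ as $d\to\infty$, because $\phi_{n+2i}(nt)\to\exp(t)$ locally uniformly for each fixed $i$. For $d$ large in terms of $R$ we conclude that
\begin{equation}\label{eq:good}
\Delta\ge c\exp(-2rR)\,\kappa\qquad\text{on }\mathcal G .
\end{equation}

\emph{Step 3: the rare event.} Let $\mathcal G'=\{|p|\le R-1,\ \frac23\le\kappa\le\frac32\}$. Take a smooth function $\chi(p,\kappa)\in[0,1]$, with gradient bounded by an absolute constant, which vanishes on $\mathcal G'$ and equals one outside $\mathcal G$. We have $|\partial_e\kappa|\le2|p|/n$, and \eqref{eq:density} gives $|\partial_e\log\varrho|\le|p|/\kappa+r+r^2|p|/n$. The weight $w=\chi\,(\kappa+\kappa^2)\varrho$, extended by zero, is therefore $C^1$ in $p$ for large $n$, and
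\[
|\partial_ew|\le C(1+|p|)(1+\kappa)^2\,\varrho\,\mathbf 1_{(\mathcal G')^c}.
\]
We integrate by parts in $p$, use $|\partial_e\Theta|\le|\Phi e||T|$, and apply H\"older's inequality. The moments of $|X_U|$ and $\kappa$ are bounded uniformly in $d$, so this yields
\[
\e:=\int_{\mathcal G^c}(\kappa+\kappa^2)\,d\mathfrak m\le\frac{e^T\Nn[w]e}{|\Phi e|^2}\le C\,\frac{\|Y\|_{L^4}}{|\Phi e|}\;\Prob\big((X_U,|X|^2)\notin\mathcal G'\big)^{1/2}.
\]
By Lemma \ref{lem:nondeg}, the Gaussian tail of $X_U$, and Chebyshev's inequality for $\kappa$, we get $\e\le C\big(\exp(-R^2/8)+d^{-1/2}\big)$.

Combining \eqref{eq:two} and \eqref{eq:good} gives $0\ge c\exp(-2rR)(1-\e)-r^2\e$. This is false if we choose first $R$ and then $d$ sufficiently large.
\end{proof}

\subsection{The main theorem}

We can now put the two halves of the argument together.

\begin{theorem}[No spurious local minimizers]\label{thm:main}
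Let $1\le m<d$. Assume either $(\mathbf E)$, or $(\mathbf S)$ with $\dim S\le m$ and $d\ge d_0$. Then every local minimizer of $\J$, among maps or among plans, is optimal. Up to translation it is the map
\[
x\longmapsto\operatorname*{arg\,min}_y\ \big(|y|^2-|x|^2+\E u\big)^2+4y^T\Sigma y-8y\cdot(\Phi x+\beta),
\]
where the row space $U$ of $\Phi$ is a principal plane, and it is the unique minimizer of $\J_U$ up to rigid motions. If $\sigma_m>\sigma_{m+1}$ there is exactly one local minimizer up to rigid motions of $\R^m$. In general there is exactly one up to rigid motions and orthogonal symmetries of $\mu$.
\end{theorem}

\begin{proof}
Let $Y$ be a centered local minimizer. By Proposition \ref{prop:sc} it is self-consistent. By Proposition \ref{prop:ell} or \ref{prop:signal} its plane $U$ is principal, since under $(\mathbf S)$ the principal planes are exactly those which contain $S$. Theorem \ref{thm:converse} gives $\J(Y)=\min\J_U$.

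The same reasoning applies to an optimal plan, with some principal plane $U^*$. Under either assumption there is an orthogonal map which preserves $\mu$ and carries $U$ to $U^*$. Hence $\J(Y)=\min\J_{U^*}=\min\J$. The uniqueness statements follow from Theorem \ref{thm:converse}.
\end{proof}

By Corollary \ref{cor:cut} this optimal map is always discontinuous. Since $\Omega$ was arbitrary, the theorem passes easily to large samples.

\begin{corollary}\label{cor:sample}
In the setting of Theorem \ref{thm:main}, let $x_1,x_2,\dots$ be independent samples from $\mu$, and fix $\eta>0$. Almost surely the following holds. If for each $N$ the configuration $(y_1,\dots,y_N)$ minimizes the $N$-point energy among all configurations with $\frac1N\sum_i|\tilde y_i-y_i|^4\le\eta^4$, then its energy converges to $\min\J$.
\end{corollary}

\begin{proof}
Center the samples and the configurations. Each configuration is a critical point, so it satisfies \eqref{eq:L4} and \eqref{eq:crit} for the empirical measure. Hence $|y_i|\le C(1+|x_i|)$ uniformly in $N$. By the law of large numbers, any subsequence of the empirical plans has a further subsequence which converges to a plan $\pi$ against all continuous functions of quartic growth. In particular the energies converge to $\J(\pi)$.

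Take $\Omega=(\R^d\times\R^m,\pi)$, which is atomless. If $h$ is continuous and compactly supported with $\|h\|_{L^4(\pi)}<\eta$, then the points $y_i+h(x_i,y_i)$ form an admissible competitor for large $N$. In the limit $\J(Y+h)\ge\J(Y)$. By density $Y$ is a local minimizer, and so $\J(\pi)=\min\J$.
\end{proof}

Finally we show that needle variations cannot be dispensed with. The next result exhibits, for the quartic cost and for data as simple as a Gaussian, the probabilistic traps which \cite[Example 1.1]{MP} found numerically for metric MDS.

\begin{prop}\label{prop:particle}
In the setting of Theorem \ref{thm:main} let $m=1$, $\sigma_1>\sigma_2$ and $\Omega=\R^d\times[0,1]$. Then there is an embedding which minimizes $\J$ over an $L^\infty$ ball around itself, but which is not a function of $X$ and so is not optimal.
\end{prop}

\begin{proof}
The centered optimal embedding is unique up to sign. Choose $x_0$ with $\Phi x_0+\beta=0$, and so large that the marginal problem at $x_0$ is $(y^2-y_0^2)^2$ plus a constant, with $y_0>0$. This does not depend on the sign. Let $A_+$ and $A_-$ be the products of $B_\e(x_0)$ with the two halves of $[0,1]$, and let $A=A_+\cup A_-$.

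Minimize $\J$ over centered $Y$ with $|Y\mp y_0|\le y_0/2$ on $A_\pm$. A minimizer exists by the compactness argument of Section \ref{sec:marginal}, applied separately on $A_+$, $A_-$ and $A^c$. As $\e\to0$ the minimal value tends to $\min\J$. Along a subsequence, the moments in \eqref{eq:marg} therefore converge to those of an optimal plan.

Now move a small subevent of $A_\pm$ to $\pm y_0$, and restore the mean by a constant shift on $A^c$. Translation invariance gives $\E[\partial_yJ_\pi\mathbf 1_{A^c}]=-\E[\partial_yJ_\pi\mathbf 1_A]=O(\Prob(A))$, so to first order the shift costs $O(\Prob(A))$ per unit of mass moved. Hence $J_\pi(Y|X)\le J_\pi(\pm y_0|X)+O(\Prob(A))$ almost surely on $A_\pm$. For small $\e$ this forces $|Y\mp y_0|\le y_0/4$ there. Every perturbation of size at most $y_0/8$ in $L^\infty$ is then admissible after recentering.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

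We have separated the non-convexity of quartic dimension reduction into two parts. The first is the choice of a well of the marginal problem at each point. It traps particle descent, and needle variations remove it. The second is the choice of a single $m$-plane. Once the plane is fixed the problem is convex. Choosing the principal plane costs at most a constant factor in general, and in the two models of Theorem \ref{thm:main} no other plane is even locally optimal. Probabilistic embeddings are never optimal for $\J$, but they supply the interpolation which reveals this structure.

These results concern optimality, and they do not say that the optimal picture is faithful. Indeed \eqref{eq:apriori} shows that the discarded variance inflates every direction of the embedding. This effect is dominant in the regime of Proposition \ref{prop:signal}, in line with the artifacts described in \cite{HL}. Several questions remain open:
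\begin{itemize}
\item Is the condition $d\ge d_0$ needed under $(\mathbf S)$? Our threshold deteriorates as the signal grows. When the signal is comparable with the total noise, we obtain only the results of Section \ref{sec:convex}, with $\Lambda$ close to $1$.
\item How quickly does a local search with needle moves reach the optimum? Corollary \ref{cor:sample} gives no rate, and it requires stability at a radius which does not shrink with $N$.
\item When $\dim S>m$, Proposition \ref{prop:signal} confines the plane to $S$. Which signals then admit several local minimizers?
\item Does any form of hidden convexity hold for the other normed costs of \cite{MP}, or for the raw stress?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{AFS} A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. \emph{Advances in Neural Information Processing Systems} 25, 2012.
\bibitem{Bakshi} A. Bakshi, V. Cohen-Addad, S. B. Hopkins, R. Jayaram and S. Lattanzi. Metric embeddings beyond bi-Lipschitz distortion via Sherali--Adams. arXiv:2311.17840.
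\bibitem{BH} P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. \emph{Neural Networks} 2, 1989.
\bibitem{BSL} A. Beck, P. Stoica and J. Li. Exact and approximate solutions of source localization problems. \emph{IEEE Trans. Signal Process.} 56, 2008.
\bibitem{BTN} A. Ben-Tal and A. Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.
\bibitem{BNS} S. Bhojanapalli, B. Neyshabur and N. Srebro. Global optimality of local search for low rank matrix recovery. \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem{CNW} R. A. Clark, T. Needham and T. Weighill. Generalized dimension reduction using semi-relaxed Gromov--Wasserstein distance. arXiv:2405.15959.
\bibitem{Cr} C. Criscitiello. Doubling the dimension yields a benign landscape for the squared-stress. arXiv:2608.16799.
\bibitem{CMRB} C. Criscitiello, A. D. McRae, Q. Rebjock and N. Boumal. Sensor network localization has a benign landscape after low-dimensional relaxation. arXiv:2507.15662.
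\bibitem{DDS} J. Delon, A. Desolneux and A. Salmona. Gromov--Wasserstein distances between Gaussian distributions. \emph{J. Appl. Probab.} 59, 2022.
\bibitem{DLV} T. Dumont, T. Lacombe and F.-X. Vialard. On the existence of Monge maps for the Gromov--Wasserstein problem. arXiv:2210.11945.
\bibitem{GG} C. Grussler and P. Giselsson. Low-rank inducing norms with optimality interpretations. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{HL} N. P. Hughes and D. Lowe. Artefactual structure from least-squares multidimensional scaling. \emph{Advances in Neural Information Processing Systems} 15, 2002.
\bibitem{LN} Z. Landsman and J. Ne\v{s}lehov\'a. Stein's lemma for elliptical random vectors. \emph{J. Multivariate Anal.} 99, 2008.
\bibitem{Memoli} F. M\'emoli. Gromov--Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.} 11, 2011.
\bibitem{Ell} Monge maps for the Gromov--Wasserstein problem with a focus on elliptical marginals. Preprint, arXiv:2612.32627.
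\bibitem{MS} J. J. Mor\'e and D. C. Sorensen. Computing a trust region step. \emph{SIAM J. Sci. Stat. Comput.} 4, 1983.
\bibitem{MP} R. Murray and A. Pickarski. On probabilistic embeddings in optimal dimension reduction. arXiv:2408.02433.
\bibitem{Song} M. Song, D. S. Gon\c{c}alves, W. L. Jung, C. Lavor, A. Mucherino and H. Wolkowicz. On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems. arXiv:2408.07256.
\bibitem{TYL} Y. Takane, F. W. Young and J. de Leeuw. Nonmetric individual differences multidimensional scaling: an alternating least squares method with optimal scaling features. \emph{Psychometrika} 42, 1977.
\bibitem{Vayer} T. Vayer. \emph{A Contribution to Optimal Transport on Incomparable Spaces}. PhD thesis, 2020.
\bibitem{YZ} L. Yan and H. Zhao. One extra dimension suffices for the complete-graph squared-stress. arXiv:2610.06531.
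\bibitem{ZGMS} Z. Zhang, Z. Goldfeld, Y. Mroueh and B. K. Sriperumbudur. Gromov--Wasserstein distances: entropic regularization, duality and sample complexity. \emph{Ann. Statist.} 52, 2024.
\end{thebibliography}

\end{document}
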